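# Splitting criteria with the optimal constant for the Gini gain in stationary data streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online decision tree splits a node when the best attribute leads the second best by more than $C\sqrt{\ln(1/\delta)/n}$. For the Gini gain, Jaworski, Duda and Rutkowski justified $C=\sqrt8$. Their error bound grows with the number of attributes, and their guarantee for the infinite stream costs a further $8/\sqrt n$. In this paper the asymptotically optimal constant is characterized for every number of classes. It equals $1.1028\ldots$ for two classes and never exceeds $\sqrt2$. It is attained by a finite-sample criterion that needs only an $O(1/n)$ correction, does not depend on the number of attributes, and holds for all later sample sizes simultaneously. A second criterion is computed from the counts stored in the node, and its leading coefficient is optimal at every pair of tied attributes.**

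***Index Terms*—Data stream, decision trees, Gini index, splitting criterion, optimal constant**

## I. Introduction

A decision tree learned from a data stream has to choose each splitting attribute after seeing only finitely many data elements. Suppose that the elements are described by $D\ge2$ attributes and belong to $K\ge2$ classes. Let a sample $S$ contain $n(S)$ elements, $n^k(S)$ of them from class $k$, and let the $i$-th attribute divide it into $S_{L_i}$ and $S_{R_i}$. The Gini index and the Gini gain [1] are

$$g(S)=1-\sum_{k=1}^K\Big(\frac{n^k(S)}{n(S)}\Big)^2,\qquad \Delta g_i(S)=g(S)-\frac{n(S_{L_i})}{n(S)}g(S_{L_i})-\frac{n(S_{R_i})}{n(S)}g(S_{R_i}).$$

In the scheme of Domingos and Hulten [2], a node holding $n$ elements is split when the two highest gains differ by more than

$$C\sqrt{\frac{\ln(1/\delta)}{n}},\tag{1}$$

where $\delta\in(0,1)$ is the admissible probability of error. The amount of data needed for a split is therefore proportional to $C^2$.

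The value $C=1/\sqrt2$ used in [2] comes from Hoeffding's inequality, which does not cover the nonlinear Gini gain. In [3] McDiarmid's inequality was used to justify $C=\sqrt{32}$. De Rosa and Cesa-Bianchi [4] also accounted for the bias of the estimator. Jaworski, Duda and Rutkowski [5, Theorem 2] then proved that $C=\sqrt8$ suffices to order the expected gains of two attributes. To order the gains on the infinite stream they add $8/\sqrt n$, and for $D$ attributes they state the confidence $(1-\delta)^{D-1}$. They conclude by inviting the study of other values of $C$.

To our knowledge, no smaller constant has been justified since. Pham et al. [6] showed that the bounded-difference constant $4/n$ of the Gini gain is tight, and they use the bound $\sqrt{32\ln(2D/\delta)/n}$. Criteria based on normal approximation [7], [8] are only asymptotic. Amoukou et al. [9] observed that fixed-sample guarantees do not cover repeated testing. Their sequential test compares a split with the unsplit leaf, so it does not certify the best attribute.

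The contributions of this paper are the following.

- The optimal constant in (1) is shown to be $C_K=\sqrt{2V_K}$, where $V_K$ is the value of a finite-dimensional extremal problem (Corollary 3). This problem is solved for two classes and bounded in general (Theorem 1):
$$C_2=1.1028\ldots,\qquad 1.129<C_K\le\sqrt2\quad(K\ge3).$$
Compared with [5], $C^2$ is reduced by a factor above 6.5 for two classes, and by at least 4 for any $K$.
- A finite-sample criterion attaining this constant is proved (Theorem 2). It gives both guarantees of [5] with confidence $1-\delta$, for any number of attributes and any dependence between them.
- An explicit data-dependent bound is proved (Theorem 3). It attains $C_K$ without requiring its numerical value, and its leading coefficient is optimal at every pair of tied attributes (Theorem 4).

*Remark 1:* The error guarantees hold for every $n$. Optimality refers to the leading constant when $\ln(1/\delta)$ and $n/\ln(1/\delta)$ are large. The lower-order terms are not claimed to be optimal, and the numerical value of $C_K$ for $K\ge3$ is not determined here.

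Several ideas are borrowed. That a winner may be tested against the runner-up without a multiplicity correction was shown by Gutmann and Maymin [10], and later for certain exponential families [11] and for Gaussian vectors [12]. Reversing time to treat nonlinear statistics and leave-one-out estimates follows [13], [14]. Theorem 3 follows the pattern of empirical Bernstein bounds [15], and Section III uses the standard division of time into epochs [16].

Section II contains the criteria and the proof of their optimality. Section III treats repeated testing, Section IV compares the bounds numerically, and Section V concludes.

## II. New splitting criteria

The elements $s_1,s_2,\ldots$ reaching the node are independent and identically distributed, and $S_n$ is the multiset of the first $n$ of them. As in [5], the tree is binary. The $i$-th attribute is a fixed rule sending an element $s$ to a branch $A_i(s)\in\{L,R\}$. Let $\Delta g_i$ be the gain computed from the true probabilities, and put

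$$\gamma_{ij}(S)=\Delta g_i(S)-\Delta g_j(S),\qquad \gamma_{ij}=\Delta g_i-\Delta g_j .$$

Two guarantees for the chosen attribute $i$ are distinguished in [5]:

I) type I: $E[\gamma_{ij}(S_n)]>0$ for all $j\ne i$;

II) type II: $\gamma_{ij}>0$ for all $j\neq i$.

A criterion *errs* if it is satisfied while the guarantee is false.

### A. Gini index as a quadratic loss

Let $y$ be the class of $s$, let $e_y\in\mathbb R^K$ be the corresponding unit vector, and let $|\cdot|$ be the Euclidean norm. Given a distribution of $s$, let $p_{i,a}$ be the vector of class probabilities in branch $a$ of attribute $i$. Branches of probability zero are ignored. Define

$$\ell_i(s)=|e_y-p_{i,A_i(s)}|^2\in[0,2],\qquad W_{ij}=\ell_j-\ell_i .$$

The mean of $\ell_i$ in a branch is the Gini index of that branch, so $EW_{ij}=\gamma_{ij}$. A hat denotes the same quantity for the empirical distribution of $S$. With $T_i(S)=\sum_{s\in S}\hat\ell_i(s)$ one has

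$$n(S)\,\gamma_{ij}(S)=T_j(S)-T_i(S).$$

Finally, let $Z_i=\sum_aN_a|\hat p_{i,a}-p_{i,a}|^2$, where $N_a$ counts the elements of $S$ in branch $a$ of attribute $i$.

**Lemma 1.** *(a) Every Gini gain lies in $[0,1/2]$.*

*(b) Given the branches $A_i(s_1),\ldots,A_i(s_n)$, the mean of $Z_i$ is at most 2. Moreover,*

$$n\gamma_{ij}(S_n)=\sum_{s\in S_n}W_{ij}(s)+Z_i-Z_j,\qquad |E[\gamma_{ij}(S_n)]-\gamma_{ij}|\le\frac2n.\tag{2}$$

*(c) For $s\in S$ one has $T_i(S)-T_i(S\setminus s)=\hat\ell_i(s)+r_i(s)\in[0,2]$, where $r_i\ge0$ and $\sum_{s\in S}r_i(s)\le2$.*

*Proof:* (a) The gain equals $\Pr(A_i=L)\Pr(A_i=R)\,|p_{i,L}-p_{i,R}|^2$.

(b) A nonempty branch contributes $1-|p_{i,a}|^2\le1$ to the conditional mean of $Z_i$. The decomposition of a sum of squares about its mean gives $\sum_s\ell_i(s)=T_i(S_n)+Z_i$. Both parts of (2) follow.

(c) Let the branch of $s$ contain $N$ elements. If $N=1$, take $r_i(s)=0$, and both sides vanish. Otherwise let $p^-$ be the class frequencies in that branch after the deletion. The decrease of $T_i$ is

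$$\frac N{N-1}\hat\ell_i(s)=\frac{N-1}N|e_y-p^-|^2\le2 .$$

Hence $r_i=\hat\ell_i/(N-1)$. Its sum over the branch is $\frac N{N-1}(1-|\hat p_{i,a}|^2)$, which is at most 1 because $|\hat p_{i,a}|^2\ge1/N$. ∎

Call attribute $i$ *$n$-dominant* if $\gamma_{ij}>2/n$ for all $j\ne i$. By (2), such an attribute satisfies the type-II guarantee, and also the type-I guarantee at every sample size $m\ge n$.

For two attributes write $W=W_{12}$. The quantities governing all the bounds below are

$$V_K(\eta)=\max\{EW^2:\ |EW|\le\eta\},\qquad V_K=V_K(0),\tag{3}$$

where the maximum is over all distributions of $(A_1,A_2,y)$. Both moments are continuous in the $4K$ probabilities, since $|W|\le2$ makes the contribution of a vanishing branch vanish. By compactness, the maximum is attained and $V_K(\eta)\downarrow V_K$ as $\eta\downarrow0$.

**Theorem 1** (The largest variance of a difference of Gini losses)**.** *For every $\eta\ge0$,*

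$$V_2(\eta)=V_2=\max_{0\le\rho\le1}\frac{216\,\rho^2(1-\rho)}{(2-\rho)(4-\rho^2)^3}=0.6080\ldots\tag{4}$$

*For $K\ge3$ one has $0.638<V_K\le V_K(\eta)\le1$.*

*Proof:* **Step 1: the upper bound for any $K$.** The segments $[p_{1,L},p_{1,R}]$ and $[p_{2,L},p_{2,R}]$ both contain $E[e_y]$. They therefore span an affine space of dimension at most two. Let $\Pi$ be the orthogonal projection onto it, and put $\zeta_i=\Pi e_y-p_{i,A_i}$. By the Pythagorean theorem $W=|\zeta_2|^2-|\zeta_1|^2$, so $W^2\le|\zeta_1|^4+|\zeta_2|^4$.

Condition on $A_i$. Then $\zeta=\zeta_i$ is centered, and its covariance $\Sigma$ has rank at most two. Thus $\operatorname{tr}\Sigma^2\ge\mu^2/2$, where $\mu=\operatorname{tr}\Sigma$. An independent copy $\zeta'$ satisfies $|\zeta-\zeta'|^2\le2$, whence

$$2E|\zeta|^4+2\mu^2+4\operatorname{tr}\Sigma^2=E|\zeta-\zeta'|^4\le2E|\zeta-\zeta'|^2=4\mu .$$

So $E|\zeta|^4\le2\mu-2\mu^2\le1/2$, and $EW^2\le1$.

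**Step 2: the lower bound for $K\ge3$.** Give the cells $(A_1,A_2)=LL,LR,RL,RR$ the class masses

$$(0,2,2),\quad(2,19,0),\quad(2,0,19),\quad(74,0,0),$$

each divided by 120. By symmetry $EW=0$, and direct evaluation gives

$$EW^2=\frac{38\cdot1.2416^2+4\cdot1.4784^2+4\cdot1.52^2}{120}>0.638 .$$

In the remaining steps $K=2$ and $y\in\{0,1\}$. Write $p_a=\Pr(y=1\mid A_1=a)$ and $q_a=\Pr(y=1\mid A_2=a)$, so that $W/2=(y-q_{A_2})^2-(y-p_{A_1})^2$. Put

$$J=\frac{EW^2}4,\qquad b(\rho)=\frac{27\rho(1-\rho)}{(4-\rho^2)^3},\qquad \nu=\max_{0\le\rho\le1}\frac{2\rho\, b(\rho)}{2-\rho}.$$

Taking $\rho=4/5$ shows that $\nu>0.15$. It must be proved that $J\le\nu$, with equality for some distribution having $EW=0$.

**Step 3: one attribute is uninformative.** Suppose that $p_{A_1}$ is constant, hence equal to $\pi=\Pr(y=1)$. Condition on $A_2$, and put $q=q_{A_2}$, $d=q-\pi$ and $\sigma=q(1-q)$. Then

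$$E[(W/2)^2\mid A_2]=d^4+4d^2\sigma,\tag{5}$$

$$E[(y-\pi)^4\mid A_2]=d^4+6d^2\sigma+4d\sigma(1-2q)+\sigma(1-3\sigma).$$

The second expression minus the first equals $2\sigma(d+1-2q)^2+\sigma(5\sigma-1)\ge-1/20$. Also $E(y-\pi)^4=\pi(1-\pi)(1-3\pi(1-\pi))\le1/12$. Hence $J\le2/15<\nu$. The same holds if $q_{A_2}$ is constant.

**Step 4: reduction to three cells.** Otherwise label the branches so that $p_L<p_R$ and $q_L<q_R$, and maximize $J$ with these four numbers fixed. Each $\pi\in[p_L,p_R]\cap[q_L,q_R]$ determines the laws of $(A_1,y)$ and $(A_2,y)$, which are affine in $\pi$.

Within class $k$, moving equal masses from $LL$ and $RR$ to $LR$ and $RL$ preserves these laws. It changes $J$ at the rate

$$2\big[(k-p_L)^2-(k-p_R)^2\big]\big[(k-q_L)^2-(k-q_R)^2\big]\ge0.$$

Thus the optimal masses of class $k$ in $RR$ and $LL$ are the positive and negative parts of

$$\kappa_k(\pi)=\Pr(A_1=R,y=k)-\Pr(A_2=L,y=k).$$

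The resulting $J$ is continuous and piecewise affine in $\pi$. It is maximal at an endpoint of the interval, where Step 3 applies, or at a zero of some $\kappa_k$. In the latter case one class is absent from both $LL$ and $RR$, and the other class is absent from at least one of them.

After relabeling, $LL$ is therefore empty and $RR$ contains only class 0. Let $m_0,m_1,m_2$ be the masses of $RR,LR,RL$. If $m_0=0$ then $W=0$, and if $m_1m_2=0$ then Step 3 applies. Assume that all three are positive. For $l=1,2$ let $u_l$ be the frequency of class 1 in the cell of mass $m_l$, and put

$$\rho_l=\frac{m_0}{m_0+m_l},\qquad x_l=(1-\rho_l)u_l,\qquad t_l=\frac{(4-\rho_l^2)u_l}3 .$$

In cell $l$ the two attributes predict $u_l$ and $x_l$. As in (5), the mean of $(W/2)^2$ there is $\rho_l^2u_l^3(4-(4-\rho_l^2)u_l)$. In $RR$ it is $(x_1^2-x_2^2)^2$. Using $m_l/m_0=(1-\rho_l)/\rho_l$, one obtains

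$$\frac{\nu-J}{m_0}=\sum_{l=1}^2\Big[h(\rho_l)+b(\rho_l)(1-4t_l^3+3t_l^4)\Big]-(x_1^2-x_2^2)^2,\tag{6}$$

where $h(\rho)=\nu(1/\rho-1/2)-b(\rho)$. By the definition of $\nu$, $h\ge0$. In addition, for $t\geq0$,

$$1-4t^3+3t^4=(1-t)^2(1+2t+3t^2)\ge(1-t^2)^2.\tag{7}$$

**Step 5: two estimates of $h$.** It will be shown that

$$h''\ge1.6\ \text{ on }[\tfrac12,1],\qquad h(\rho)\ge(1-\rho)^4\ \text{ on }(0,\tfrac23].\tag{8}$$

Differentiation gives

$$h''=\frac{2\nu}{\rho^3}+\frac{27}{(4-\rho^2)^3}\Big[2+\frac{12\rho(2\rho-1)}{4-\rho^2}-\frac{\rho(1-\rho)(24+42\rho^2)}{(4-\rho^2)^2}\Big].$$

On $[1/2,1]$ the last fraction is at most $(6+42\cdot27/256)/9<1.2$, and the factor before the bracket exceeds $1/2$. Hence $h''\ge0.3\rho^{-3}+0.4+1.5\rho(2\rho-1)$. At $3/4$ this convex function has value above $1.67$ and derivative in $(0,0.16)$. Its tangent there proves the first estimate.

Next, $b(2/3)<0.1335$ and $b'(2/3)=-\frac38b(2/3)$. So $h(2/3)\ge0.016$ and $h'(2/3)\le-0.28$. By convexity, $h\ge0.016+0.28(2/3-\rho)$ on $[1/2,2/3]$. This line exceeds the convex function $(1-\rho)^4$ at both endpoints, and hence between them.

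On $(0,1/2]$ one has $b\le0.128$, so $\rho h(\rho)\ge0.15-0.203\rho$. The function $\rho(1-\rho)^4+0.216\rho$ is nondecreasing, because the minimum of $(1-\rho)^3(1-5\rho)$ is $-0.216$. Its value at $1/2$ is below $0.15$. Thus $\rho h(\rho)\ge\rho(1-\rho)^4$, and (8) is proved.

**Step 6: the right side of (6) is nonnegative.** Assume $\rho_1\le\rho_2$. If $\rho_1\le2/3$, then $x_1,x_2\in[0,1-\rho_1]$. By (8), $(x_1^2-x_2^2)^2\le h(\rho_1)$, which suffices.

If $\rho_1>2/3$, put $z(\rho)=3(1-\rho)/(4-\rho^2)$ and $z_l=z(\rho_l)$, so that $x_l=t_lz_l$. On $[2/3,1)$,

$$z\le\frac9{32},\qquad |z'|=\frac{3(4-2\rho+\rho^2)}{(4-\rho^2)^2}\le1,\qquad \frac{z^4}{b}=\frac{3(1-\rho)^3}{\rho(4-\rho^2)}\le\frac3{64}<\frac1{20}.$$

The Cauchy–Schwarz inequality with weights $9/10$, $1/20$, $1/20$ yields

$$\begin{aligned}(x_1^2-x_2^2)^2&\le\frac{10}9(z_1^2-z_2^2)^2+20\sum_lz_l^4(1-t_l^2)^2\\&\le0.36(\rho_1-\rho_2)^2+\sum_lb(\rho_l)(1-t_l^2)^2 .\end{aligned}$$

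By (8), $h(\rho_1)+h(\rho_2)\ge2h(\frac{\rho_1+\rho_2}2)+0.4(\rho_1-\rho_2)^2$. Together with $h\ge0$ and (7), this gives $J\le\nu$.

Equality holds when $t_1=t_2=1$ and $\rho_1=\rho_2$ is the maximizer in (4). This maximizer is the real root $0.7900\ldots$ of $4\rho^3-3\rho^2+10\rho-8$. The choice is admissible because $u_l=3/(4-\rho_l^2)\le1$, and $EW=0$ by symmetry. ∎

### B. A criterion independent of the number of attributes

The standard estimates behind Bernstein's inequality (see [17, Ch. 2]) are recalled first.

**Lemma 2.** *(a) If $|\xi|\le2$ and $|\theta|<3/2$, then*
$$\ln Ee^{\theta(\xi-E\xi)}\le\frac{\theta^2E\xi^2}{2(1-2|\theta|/3)}.$$

*(b) If $\xi\ge0$ and $\theta\ge0$, then $\ln Ee^{-\theta(\xi-E\xi)}\le\theta^2E\xi^2/2$.*

*(c) If $\sigma,c,\Lambda>0$ and $x=\sqrt{2\sigma^2\Lambda}+c\Lambda$, then $\lambda x-\frac{\lambda^2\sigma^2}{2(1-c\lambda)}=\Lambda$ for some $\lambda\in(0,1/c)$.*

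The next theorem is proved by deleting elements from a very large sample, one at a time. A single deletion can give a new leader only a tiny lead. Hence at each step only the two current leaders have to be followed, and Theorem 1 can be applied to their empirical distribution.

**Theorem 2** (The bound for the Gini gain with the optimal constant)**.** *Let*

$$\epsilon=\epsilon_v(n,\delta)=\sqrt{\frac{2v\ln(2/\delta)}n}+\frac{\frac23\ln(2/\delta)+8}{n},\tag{9}$$

*where $V_K(\epsilon)\le v\le1$. In particular, $v=1$ is always allowed, and $v=V_2$ is allowed for $K=2$. With probability at least $1-\delta$, the following holds for all $m\ge n$ and all $i$: if $\gamma_{ij}(S_m)>\epsilon$ for every $j\ne i$, then attribute $i$ is $n$-dominant.*

*Proof:* By Lemma 1(a) it may be assumed that $\epsilon<1/2$, so $n\ge17$. By Theorem 1, $v>0.6$. Put

$$\Lambda=\ln\frac2\delta,\qquad\sigma^2=\frac vn\Big(1+\frac{16}n\Big),\qquad c=\frac2{3n},\qquad x=\sqrt{2\sigma^2\Lambda}+c\Lambda,$$

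and take $\lambda$ from Lemma 2(c). Since $\sqrt{1+16/n}\le1+8/n$ and $\sqrt{2v\Lambda/n}<1/2$,

$$x+4/n\le\epsilon.\tag{10}$$

Let $\mathcal B$ be the set of attributes that are not $n$-dominant. It is deterministic and nonempty. For $m\ge n$ define

$$M_m=\max_{i\in\mathcal B}\min_{j\ne i}\big(T_j(S_m)-T_i(S_m)\big),\qquad X_m=\Big(\frac{M_m-2}m-\frac2n\Big)^+ .$$

If the assertion fails at some $m$, then $M_m/m>\epsilon$, and $X_m>x$ by (10). It suffices to bound the probability that $X_m>x$ for some $m\ge n$.

**One deletion.** Let $m>n$, and condition on $\mathcal G_m=\sigma(S_m,S_{m+1},\ldots)$. By exchangeability, $S_{m-1}=S_m\setminus s$, where $s$ is uniform on the $m$ elements of $S_m$. It will be shown that on the event $X_m\le x$,

$$E[\cosh(\lambda X_{m-1})\mid\mathcal G_m]\le e^{\psi_m}\cosh(\lambda X_m),\qquad\psi_m=\frac{\lambda^2}{2(1-c\lambda)}\cdot\frac{v+16/m}{(m-1)^2}.\tag{11}$$

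By Lemma 1(c), a deletion changes each difference $T_j-T_i$ by at most 2. If $M_m\le0$, then $X_{m-1}=0$ and (11) is immediate.

Let $M_m>0$. Then some $i\in\mathcal B$ is the unique leader on $S_m$, and $M_m=T_j(S_m)-T_i(S_m)$ for a runner-up $j$. Put

$$w(s)=\hat W_{ij}(s)+r_j(s)-r_i(s)\in[-2,2].$$

After the deletion the lead of $i$ is at most $M_m-w(s)$. Every other attribute was behind $i$, so its new lead is at most 2. Therefore

$$M_{m-1}\le\max\{2,\ M_m-w(s)\}.$$

By Lemma 1(c), the average $\bar w$ of $w$ over $S_m$ is at least $(M_m-2)/m$. Consequently

$$\frac{M_m-2-w(s)}{m-1}\le\frac{M_m-2}m+\xi,\qquad\text{where }\ \xi=\frac{\bar w-w(s)}{m-1}.$$

The last two displays give $X_{m-1}\le|X_m+\xi|$.

The empirical mean of $\hat W_{ij}$ is $M_m/m$. It lies in $(0,\epsilon]$ by (10) and the assumption $X_m\le x$. Definition (3), applied to the empirical distribution, gives $\sum_s\hat W_{ij}(s)^2\le mv$. Furthermore,

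$$w^2\le\hat W_{ij}^2+2w(r_j-r_i)\le\hat W_{ij}^2+4(r_i+r_j),$$

so the average of $w^2$ is at most $v+16/m$. Lemma 2(a) with $\theta=\pm\lambda/(m-1)$ shows that $E[e^{\pm\lambda\xi}\mid\mathcal G_m]\le e^{\psi_m}$. This proves (11).

**All deletions.** One has

$$\sum_{m>n}\frac{v+16/m}{(m-1)^2}=\sum_{k\ge n}\Big(\frac v{k(k+1)}+\frac{v+16}{k^2(k+1)}\Big)\le\frac vn+\frac{17}{2n(n-1)}\le\sigma^2 .$$

Hence $\sum_{m>n}\psi_m\le\lambda x-\Lambda$. Fix $N>n$, let $m$ decrease from $N$ to $n$, and stop as soon as $X_m>x$. Iterating (11) for the stopped process and using Markov's inequality gives

$$\Pr\Big(\max_{n\le m\le N}X_m>x\Big)\le\frac{e^{\lambda x-\Lambda}}{\cosh(\lambda x)}\,E\cosh(\lambda X_N)\le\delta\,E\cosh(\lambda X_N).$$

By the strong law of large numbers, $M_N/N\to\max_{i\in\mathcal B}\min_{j\ne i}\gamma_{ij}\le2/n$ almost surely. Thus $X_N\to0$. Since $X_N$ is bounded, the last expectation tends to 1 as $N\to\infty$. ∎

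For $D=2$, Theorem 2 replaces [5, Theorem 2]. For general $D$ it gives a splitting criterion with no loss of confidence.

**Corollary 1** (Splitting criterion of both types)**.** *Let $i_{max}$ and $i_{max2}$ be the attributes with the two highest Gini gains on $S_n$. Split on $i_{max}$ if*

$$\Delta g_{i_{max}}(S_n)-\Delta g_{i_{max2}}(S_n)>\epsilon_v(n,\delta).$$

*For every $D$, the probability of an error of either type is at most $\delta$.*

### C. A criterion computed from the sufficient statistics

A node stores one branch-by-class table for each attribute. It does not store joint counts for pairs of attributes. Let $\tau$ be a pair of normalized tables, i.e. the laws of $(A_i,y)$ and $(A_j,y)$. These determine the function $W_{ij}$ and its mean, but not its second moment. Define

$$U(\tau)=\max\{EW_{ij}^2:\ \text{the law of }(A_i,A_j,y)\text{ has tables }\tau\}.$$

For the empirical tables $\hat\tau_{ij}$ this is computed in $O(K)$ operations. In class $k$ the only free count is that of the cell $LL$, which ranges from

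$$\big(n^k(S_{L_i})+n^k(S_{L_j})-n^k(S)\big)^+\quad\text{to}\quad\min\{n^k(S_{L_i}),n^k(S_{L_j})\}.$$

The objective is affine in this count, so it is enough to compare the two endpoints. By (3),

$$U(\hat\tau_{ij})\le V_K(|\gamma_{ij}(S)|)\le1.\tag{12}$$

The proof below uses McDiarmid's inequality [18].

**Lemma 3.** *Let $f$ be a function of independent random variables which changes by at most $c_t$ when the $t$-th variable is replaced. Then $\Pr(f-Ef>x)\le\exp(-2x^2/\sum_tc_t^2)$ for $x>0$.*

**Theorem 3** (The data-dependent bound for the Gini gain)**.** *Fix $n$ and $i\ne j$, and let*

$$\hat\epsilon_{ij}(n,\delta)=\sqrt{\frac{2U(\hat\tau_{ij})\ln(3/\delta)}n}+\frac{14\ln(3/\delta)+16}n.\tag{13}$$

*With probability at least $1-\delta$, $\ \gamma_{ij}\ge\gamma_{ij}(S_n)-\hat\epsilon_{ij}(n,\delta)+2/n$.*

*Proof:* Write $\Lambda=\ln(3/\delta)$, $W=W_{ij}$ and $\omega=\sqrt{EW^2}$. Let $\|f\|^2=\frac1n\sum_{s\in S_n}f(s)^2$. Each of the following fails with probability at most $\delta/3$:

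$$\frac1n\sum_sW(s)-\gamma_{ij}\le\omega\sqrt{\frac{2\Lambda}n}+\frac{2\Lambda}{3n},\qquad\omega\le\|W\|+\sqrt{\frac{8\Lambda}n},\qquad\sqrt{Z_i}\le\sqrt2+\sqrt{2\Lambda}.\tag{14}$$

The first follows from Lemma 2(a) and (c). For the second, Lemma 2(b) with $EW^4\le4\omega^2$ gives $\|W\|^2\ge\omega^2-\omega\sqrt{8\Lambda/n}$ with the required probability. For the third, condition on the branches of attribute $i$. The mean of $\sqrt{Z_i}$ is at most $\sqrt2$ by Lemma 1(b). Replacing one class label in branch $a$ changes $\sqrt{Z_i}$ by at most $\sqrt{2/N_a}$, so Lemma 3 applies with $\sum c_t^2\le4$.

In branch $a$ put $d=\hat p_{i,a}-p_{i,a}$. There $\ell_i-\hat\ell_i=2\langle e_y-\hat p_{i,a},d\rangle+|d|^2$. The inner product has empirical mean zero and range at most $\sqrt2|d|$, so its variance is at most $|d|^2/2$. The mean square of $\ell_i-\hat\ell_i$ in the branch is thus at most $2|d|^2+|d|^4\le4|d|^2$. The same holds for $j$, and $\|\hat W\|^2\le U(\hat\tau_{ij})$ by definition. Hence

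$$\|W\|\le\sqrt{U(\hat\tau_{ij})}+2\sqrt{Z_i/n}+2\sqrt{Z_j/n}.$$

Combining this with (2) and (14) gives

$$n\Big(\gamma_{ij}(S_n)-\gamma_{ij}-\sqrt{\tfrac{2U(\hat\tau_{ij})\Lambda}{n}}\Big)\le\frac{14}3\Lambda+\big(2\sqrt{2\Lambda Z_j}-Z_j\big)+\big(2\sqrt{2\Lambda Z_i}+Z_i\big).$$

The first bracket on the right is at most $2\Lambda$. By (14), the second is at most $6\Lambda+8\sqrt\Lambda+2$. Since $8\sqrt\Lambda\le\frac43\Lambda+12$, the total is at most $14\Lambda+14$. ∎

**Corollary 2** (Data-dependent splitting criterion of both types)**.** *Split on attribute $i$ if $\gamma_{ij}(S_n)>\hat\epsilon_{ij}(n,\delta/D)$ for all $j\ne i$. The probability of an error of either type is at most $\delta$.*

*Proof:* For each $i$ that is not $n$-dominant, fix $j\neq i$ with $\gamma_{ij}\le2/n$. Apply Theorem 3 to these pairs, of which there are at most $D$. ∎

### D. Optimality of the criteria

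Let $\Phi$ be the standard normal distribution function.

**Theorem 4** (The lower bound)**.** *Let $\tau$ be a pair of tables with equal gains and $U(\tau)>0$. Consider bounds $\epsilon_n=(a(\hat\tau_{12})+o(1))/\sqrt n$, where $a$ is continuous at $\tau$. There are distributions $P_n$ with $D=2$ such that $\gamma_{12}<0$ and $E[\gamma_{12}(S_n)]<0$ for all large $n$, while*

$$P_n\big(\gamma_{12}(S_n)>\epsilon_n\big)\to1-\Phi\big(a(\tau)/\sqrt{U(\tau)}\big).\tag{15}$$

*Proof:* Let $P$ attain $U(\tau)$. The common gain $G$ is positive, since otherwise $W=0$. Under $P$ one has $\hat\tau_{12}\to\tau$ almost surely. By Lemma 1(b) and the central limit theorem, $\sqrt n\,\gamma_{12}(S_n)$ converges in law to $N(0,U(\tau))$. So (15) holds under $P$.

Obtain $P_n$ by replacing $A_1$ with an independent copy with probability $\beta=n^{-2/3}$. This preserves the branch probabilities and multiplies $p_{1,L}-p_{1,R}$ by $1-\beta$. Hence $\gamma_{12}=-(2\beta-\beta^2)G<-2/n$ for large $n$, and $E[\gamma_{12}(S_n)]<0$ by (2).

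Under the natural coupling, $O_P(n^{1/3})$ elements are altered. By Lemma 1(c), each alteration changes $T_1$ by at most 2, and it leaves $T_2$ unchanged. Thus $\sqrt n\,\gamma_{12}(S_n)$ and $\hat\tau_{12}$ change by $o_P(1)$, and the limit is the same. ∎

An error probability of at most $\delta$ therefore forces $a(\tau)\ge\Phi^{-1}(1-\delta)\sqrt{U(\tau)}$. The ratio of this value to the coefficient $\sqrt{2U(\tau)\ln(3/\delta)}$ in (13) tends to 1 as $\delta\to0$. No continuous function of the two stored tables can improve the leading term of (13), even at a single tied pair.

**Corollary 3** (The optimal constant)**.** *Let $C_K=\sqrt{2V_K}$.*

*(i) If $C>C_K$, there is $B=B(C,K)$ such that the following holds whenever $\ln(1/\delta)\ge B$ and $n\ge B\ln(1/\delta)$. For every $D$ and every distribution, the criterion with bound (1) makes an error of either type with probability at most $\delta$. Moreover, any difference $\gamma_{ij}(S_n)$ exceeding (1) also exceeds (13).*

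*(ii) If $0<C<C_K$, then for every sufficiently small $\delta$ and all large $n$, there is a distribution with $D=2$ for which the criterion with bound (1) makes errors of both types with probability greater than $\delta$.*

*Proof:* (i) Choose $\eta>0$ such that $v=V_K(\eta)<C^2/2$. For large $B$, bound (9) is below both $\eta$ and (1), so Theorem 2 applies. For the last statement use (12). If $\gamma_{ij}(S_n)\le\eta$, then $U(\hat\tau_{ij})\le v$ and (13) is below (1). Otherwise $U(\hat\tau_{ij})\le1$ and (13) is below $\eta$.

(ii) Apply Theorem 4 to tied tables with $U(\tau)=V_K$ and to the constant function $a=C\sqrt{\ln(1/\delta)}$. As $\delta\to0$, the limit in (15) is $\delta^{C^2/C_K^2+o(1)}$, which exceeds $\delta$. ∎

In particular, the constant $1/\sqrt2$ of [2] and the halved constant tested heuristically in [5] are inadmissible for every $K$.

## III. The criterion in the Online Decision Tree algorithm

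The Online Decision Tree of [2], [5] tests its criterion after every element. Theorem 2 covers all later sample sizes at once, so a sparse sequence of checkpoints is enough to justify this. Put

$$n_k=\lceil e^{\sqrt k}\rceil,\qquad\delta_k=\frac{\delta}{k(k+1)},\qquad k\ge1 .$$

**Corollary 4** (Splitting criterion valid under repeated testing)**.** *Let $v=V_2$ for $K=2$ and $v=1$ otherwise. After the $n$-th element, $n\ge3$, put $k=\lfloor\ln^2n\rfloor$. Split on the leader if the two highest gains differ by more than $\epsilon_v(n_k,\delta_k)$. For every $D$, the probability that the node ever makes an error of either type is at most $\delta$.*

*Proof:* One has $n_k\le n$. Apply Theorem 2 to each pair $(n_k,\delta_k)$ and use $\sum_k\delta_k=\delta$. ∎

As $n\to\infty$, this bound equals $(1+o(1))\sqrt{2v(\ln(2/\delta)+4\ln\ln n)/n}$. The rest of the algorithm, including the stored statistics, is unchanged.

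## IV. Numerical comparison

The improvement is not only asymptotic. Let $\delta\le0.1$, the range used in [5], and let $\epsilon_0=\sqrt{8\ln(1/\delta)/n}$. The criterion of [5] can be satisfied only if $\epsilon_0<1/2$. In that case $\ln(2/\delta)\le1.302\ln(1/\delta)$ and $8\le3.48\ln(1/\delta)$ give

$$\epsilon_1(n,\delta)\le0.571\,\epsilon_0+0.544\,\epsilon_0^2<0.85\,\epsilon_0 .$$

Table I evaluates the bounds for a single test with $D=30$ and total error probability $0.001$. The bounds of [5] are taken at level $0.001/29$, so that the stated confidences are comparable. The entries are values of the formulas, and no simulations are reported.

**TABLE I.** Lead in the Gini gain required for a split

| $n$ | [5], type I | [5], type II | (9), any $K$, both types | (9), $K=2$, both types |
|---|---|---|---|---|
| $10^3$ | 0.287 | 0.540 | 0.136 | 0.109 |
| $10^4$ | 0.0907 | 0.171 | 0.0403 | 0.0317 |
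| $10^6$ | 0.00907 | 0.0171 | 0.00391 | 0.00305 |

## V. Conclusions

The optimal constant in the splitting criterion for the Gini gain was shown to be $\sqrt{2V_K}$, where $V_K$ is the largest variance of the difference of quadratic losses of two tied attributes. It equals $1.1028\ldots$ for two classes and is at most $\sqrt2$ in general. Neither the type-II guarantee nor the number of attributes affects the leading term. A bound computed from the stored counts attains the optimal constant for every $K$ and adapts to the distribution. The exact value of $V_K$ for $K\ge3$, which lies in $(0.638,1]$, remains open.
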